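# SPARSE CODING WITH FALSE POSITIVES: THE EXACT RATE OF GATED LEARNED ISTA

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine how fast learned ISTA (LISTA) can converge when every layer may place $k$ "false positives" outside the true support. For $s$-sparse codes and an $m\times n$ Gaussian dictionary, the best worst-case contraction factor per layer, over all weights, thresholds and gates, is

$$(1+o(1))\min\Big\{1,\ s\sqrt{\tfrac{2\log(n/s)}{m(k+1)}}\Big\}.$$

This holds when $n/m\to\infty$, $m$ is nearly linear in $s$, and the depth is $o(s/((k+1)\log n))$. Geometric convergence therefore has a sharp phase transition at $m(k+1)=2s^2\log(n/s)$. Ungated ISTA with decreasing thresholds attains the optimal factor. We also prove a lower bound of the same form, without the logarithm, for every dictionary with $n\ge 2m$.

## 1 INTRODUCTION

In noiseless sparse coding, an $s$-sparse vector $x_s\in\mathbb R^n$ is to be recovered from

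$$y=Ax_s,\tag{1}$$

where the dictionary $A\in\mathbb R^{m\times n}$ has more columns than rows. LISTA (Gregor & LeCun, 2010) unrolls the iterative shrinkage thresholding algorithm (ISTA) of Daubechies et al. (2004) and trains its parameters. Chen et al. (2018) proved that it can contract the error by $(2s-1)\mu(A)$ per layer, where $\mu(A)$ is the generalized mutual coherence. Their proof keeps every estimate inside the true support. Many later analyses do the same (Liu et al., 2019; Behrens et al., 2021; Li et al., 2021; Zheng et al., 2022). For overcomplete dictionaries, their coherence conditions require $m$ to be of order $s^2$ or larger.

Wu et al. (2020) proposed two ways to do better. One is to add gain gates and overshoot gates. The other is to tolerate $k$ false positives, which they observed in trained networks. In both cases they lowered an upper bound on the error. For false positives, the improvement rests on an assumption about an implicitly defined function $\omega(k\mid\Theta)$. Their work leaves open how much a false positive is worth, how many are needed, and whether gates can substitute for them.

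We answer these questions for the worst-case error. Our contributions are the following.

- We find the optimal contraction factor for Gaussian dictionaries, including its leading constant (Theorem 3). A budget of $k$ false positives is worth a factor $\sqrt{k+1}$. Learned weights and gates are worth a factor $1+o(1)$.
- We show that about $2s^2\log(n/s)/m$ false positives are necessary and sufficient for geometric convergence. Below this budget, shallow networks do asymptotically no better than returning zero, even if their parameters adapt to $\|y\|_2$ (Theorem 4).
- We prove that no dictionary with $n\ge2m$ admits a factor below a constant times $\min\{1,s/\sqrt{m(k+1)}\}$ (Theorem 1).

**Notations:** $A_{:,j}$ is a column of $A$, $A_J$ is the submatrix with columns in $J$, and $U_{i,:}$ is a row of $U$. Matrix norms are spectral norms and logarithms are natural. The shrinkage function is $s_b(x)=\operatorname{sign}(x)(|x|-b)_+$. We write $\delta_p=\max_{|T|\le p}\|A_T^TA_T-I\|$ for the restricted isometry constant.

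## 2 BACKGROUND

Starting from $x^{(0)}=0$, a layer with both gates of Wu et al. (2020) computes

$$\tilde x^{(t+1)}=s_{b^{(t)}}\big(W^{(t)}(g_t\odot x^{(t)})+U^{(t)}y\big),\qquad x^{(t+1)}=o_t\odot\tilde x^{(t+1)}+(1-o_t)\odot x^{(t)}.\tag{2}$$

The gain gate $g_t$ and the overshoot gate $o_t\ge1$ depend on $x^{(t)}$ and $y$. We use the usual signal class.

**Assumption 1.** *The code $x_s$ belongs to $\mathcal X(B,s)=\{x:\|x\|_\infty\le B,\ \|x\|_0\le s\}$.*

Our lower bounds need only one property of Eq. (2).

**Definition 1.** *A gated network of depth $d$ is a sequence of maps $y\mapsto x^{(t)}\in\mathbb R^n$, $0\le t\le d$, with $x^{(0)}=0$, for which there are $U^{(t)}\in\mathbb R^{n\times m}$ and $b^{(t)}\in[0,\infty)^n$ such that*

$$x^{(0)}=\dots=x^{(t)}=0\ \Longrightarrow\ \operatorname{supp}(x^{(t+1)})=\{i:|U^{(t)}_{i,:}y|>b^{(t)}_i\}.\tag{3}$$

*It has budget $k$ if $|\operatorname{supp}(x^{(t)})\setminus\operatorname{supp}(x_s)|\le k$ for all $t\le d$ and all $x_s\in\mathcal X(B,s)$.*

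Once some estimate is nonzero, the network may compute anything that respects the budget. The definition covers Eq. (2) with arbitrary gate functions and uncoupled, unbounded weights. It also covers momentum (Moreau & Bruna, 2017), support selection (Chen et al., 2018) and ALISTA (Liu et al., 2019).

**Definition 2.** *The minimax error and the optimal rate are*

$$E_d(A,k)=\inf\ \sup_{x_s\in\mathcal X(B,s)}\frac{\|x^{(d)}-x_s\|_2}{B\sqrt s},\qquad R_d(A,k)=E_d(A,k)^{1/d},$$

*where the infimum is over gated networks of depth $d$ and budget $k$.*

The zero network shows that $E_d(A,k)\le1$.

## 3 SPARSE CODING WITH A BUDGET OF FALSE POSITIVES

Section 3.1 gives the upper bound, and Sections 3.2 and 3.3 give the lower bounds. All proofs are in the appendix.

### 3.1 What False Positives Buy

To exclude all false positives, a threshold must exceed the largest interference on a single coordinate. With budget $k$, it only has to exceed the interference that $k+1$ coordinates can receive together. Let

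$$\xi=\max\{\|(I-A^TA)_{J,T}\|:|J|=k+1,\ |T|\le s+k\},\qquad \theta_+=\delta_{s+2k}+\xi\sqrt{s/(k+1)}.$$

**Proposition 1.** *The iteration $x^{(t+1)}=s_{b^{(t)}}(x^{(t)}+A^T(y-Ax^{(t)}))$ with $b^{(t)}=\xi B\sqrt{s/(k+1)}\,\theta_+^t$ has budget $k$. It satisfies $\|x^{(t)}-x_s\|_2\le B\sqrt s\,\theta_+^t$ for all $t$.*

The proof is a standard continuation argument in the spirit of Zhang & Huang (2008) and Xiao & Zhang (2013), with the dependence on $k$ kept explicit. Our main work is to show that it cannot be improved.

### 3.2 A Limit for Every Dictionary

**Theorem 1.** *Let $A\in\mathbb R^{m\times n}$ be arbitrary, with $n\ge2m$. If $250\,d(k+1)\le s\le m$, then*

$$E_d(A,k)\ge\frac12\Big(8+\frac{20\sqrt{m(k+1)}}{s}\Big)^{-d}.$$

The proof studies the polyhedron of codes on which the first $t$ layers return zero. Suppose that a small point of it activates many neurons in the next layer. Moving along $\ker A$ turns $k+1$ of them into false positives, but makes the code dense. We restore sparsity by passing to a vertex, which works if few independent constraints are tight there. This holds by induction, because many such constraints would let a nearby point activate many neurons in an earlier layer.

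### 3.3 The Exact Rate

Theorem 1 loses a constant factor in every layer, so it cannot locate a phase transition. The next theorem removes that loss.

**Definition 3.** *For $n\ge2s$, let $\kappa$ be the minimum, over unit vectors $u\in\mathbb R^m$, of the $2s$-th largest of the numbers $|\langle A_{:,j},u\rangle|$. Let $\nu=\max_{|J|=k+1}\|A_J\|$.*

**Theorem 2.** *Let $\kappa>0$ and $0<\theta\le1$. Put $r=d(k+1)$, $Z=6\sqrt{rs\log n}$ and $G=Z\sum_{j=0}^{d-1}\theta^j$. If*

$$\sigma:=\frac{\theta\nu\sqrt{k+1}}{\kappa}\le s-3G,\tag{4}$$

*then $E_d(A,k)\ge\theta^d\sqrt{1-2r/s}$.*

Here $\sigma$ is the number of columns needed to imitate $k+1$ coefficients that are smaller by a factor $\theta$. When $G=o(s)$, nearly the whole sparsity is available for the imitation, and it is available again at every layer. The proof achieves this by measuring a code only through what $r$ neurons can observe.

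We now specialize to random dictionaries.

**Assumption 2.** *The entries of $A$ are independent $\mathcal N(0,1/m)$ variables. As $n\to\infty$, we have $s\le m$, $n/m\to\infty$ and $d(k+1)\log n=o(s)$.*

Define

$$\rho=s\sqrt{\frac{2\log(n/s)}{m(k+1)}},\qquad \rho_-=s\sqrt{\frac{2\log(n/m)}{m(k+1)}}.$$

**Theorem 3 (Main result).** *Under Assumption 2, with probability tending to one,*

$$(1-o(1))\min\{1,\rho_-\}\le R_d(A,k)\le(1+o(1))\min\{1,\rho\}.$$

*In particular, if $\log(m/s)=o(\log(n/s))$, then*

$$R_d(A,k)=(1+o(1))\min\{1,\rho\}.\tag{5}$$

The condition for Eq. (5) includes the compressed sensing regime $m=s\,\mathrm{polylog}(n)$ with $s\le n^{1-\alpha}$ for a fixed $\alpha>0$. The critical budget is

$$k^*+1=\frac{2s^2\log(n/s)}{m}.$$

For example, $s=\sqrt n$ and $m=s\log^4n$ give $k^*\sim s/\log^3n$. With budget $4k^*$, the optimal rate tends to $1/2$ and ISTA attains it. With budget $0.99k^*$, the optimal rate tends to $1$.

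#### 3.3.1 Too Few False Positives?

Below the critical budget and at smaller depths, the error itself stays maximal. This remains true for thresholds that scale with the residual norm, as in learned AMP (Borgerding et al., 2017).

**Theorem 4.** *Under Assumption 2, suppose that $\liminf\rho_->1$ and $d^3(k+1)\log n=o(s)$. Then $E_d(A,k)\to1$ in probability. If also $s\log(n/s)=o(m)$, the conclusion holds even when $U^{(t)}$ and $b^{(t)}$ in Eq. (3) are arbitrary functions of $\|y\|_2$.*

Some restriction on depth is unavoidable in a class as large as that of Definition 1.

**Proposition 2.** *If $A$ is Gaussian, $m\ge2s$, $k\ge1$ and $d\ge\lceil s/k\rceil+1$, then $E_d(A,k)=0$ almost surely.*

For $k\ge1$, the depth range in Theorem 1 is thus optimal up to a constant. The range in Theorem 3 is optimal up to a logarithmic factor.

## 4 COMPARISON WITH EXISTING GUARANTEES

**Unrolled networks.** The closest lower bound is due to Liu et al. (2019). It concerns ungated networks with coupled, nondegenerate weights and no false positives. Our bounds remove these restrictions and determine the dependence on $k$. Theorem 3 also quantifies the benefit of false positives that Wu et al. (2020) derived conditionally.

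**Classical solvers.** Geometric convergence of continuation is known under coherence (Jiao et al., 2017), and under restricted isometry with $O(s)$ false positives (Xiao & Zhang, 2013). Oymak et al. (2015) obtain sharp rates for projected gradient descent. Liu & Barber (2018) optimize the thresholding operator within gradient iterations. For orthogonal matching pursuit, wrong selections are known to make the difference between failure and success of uniform recovery (Rauhut, 2008; Zhang, 2011). These results concern prescribed iterations, whereas our lower bounds range over all weights.

**Techniques.** Counting tight constraints at a vertex goes back to Beck & Fiala (1981), and Lemma 3 freezes coordinates as in Lovett & Meka (2015). Lemma 5 is a rounding statement of the kind studied by Bansal (2019) and Reis & Rothvoss (2022). Its potential argument follows ideas of Levy et al. (2017) and Pesenti & Vladu (2023). The estimate of $\kappa$ is a variant of the $\ell_1$ quotient property (Gluskin, 1989; Wojtaszczyk, 2010). The new ingredients are the induction linking false positives to tight constraints, and the seminorm of Section 6.3.

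**Scope.** Our results concern worst-case error without noise. They do not exclude benefits from gates on random codes, or on codes whose nonzero entries are bounded below. Apart from Theorem 4, they require the thresholds to be independent of $y$ while the estimate is zero. They therefore do not cover the adaptive rules of Li et al. (2021) or Chen et al. (2021). When $\log(m/s)$ is comparable to $\log(n/s)$, the gap between $\rho_-$ and $\rho$ remains open.

## 5 CONCLUSION

We have determined the trade-off between false positives, measurements and convergence rate for gated LISTA. In the regime of Eq. (5), the optimal rate depends on $m$ and $k$ through the product $m(k+1)$. Doubling $k+1$ is then worth as much as doubling the number of measurements, and no choice of weights or gates improves the leading constant.

# APPENDIX

## 6 PROOF OF THEOREMS AND PROPOSITIONS

We begin with notation and two lemmas shared by the lower bounds. Fix a gated network of depth $d$ and budget $k$.

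Neuron $i$ of layer $t$, where $0\le t<d$, has the vector $v_{t,i}=(U^{(t)}_{i,:}A)^T$. It *fires* at $x\in\mathbb R^n$ if $|\langle v_{t,i},x\rangle|>b^{(t)}_i$, and it is *tight* if equality holds. Let $K_t$ be the set of points at which no neuron of a layer below $t$ fires, with $K_0=\mathbb R^n$. This is a closed convex polyhedron that contains $0$ and is invariant under translation by $\ker A$.

If $x\in K_t$, then Eq. (3) gives $x^{(0)}=\dots=x^{(t)}=0$ on the input $Ax$. The budget therefore implies:

> **(F)** No $x\in\mathcal X(B,s)\cap K_t$ fires $k+1$ neurons of layer $t$ with indices outside $\operatorname{supp}(x)$.

Moreover, the error of the network at any $x\in\mathcal X(B,s)\cap K_d$ is $\|x\|_2$.

For $x\in K_t$, let $L_t(x)$ be the orthogonal complement of the vectors of all neurons below layer $t$ that are tight at $x$. If $h\in L_t(x)$, then $x+\epsilon h\in K_t$ for small $|\epsilon|$.

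**Lemma 1.** *Let $O$ be open. Suppose that, for each $\tau<t$, no point of $K_\tau\cap O$ fires more than $p$ neurons of layer $\tau$. Then $\operatorname{codim}L_t(x)\le pt$ for all $x\in K_t\cap O$.*

*Proof.* Otherwise $\dim L_\tau(x)-\dim L_{\tau+1}(x)>p$ for some $\tau<t$. Then $p+1$ neurons of layer $\tau$ are tight at $x$ and have linearly independent functionals on $L_\tau(x)$. Choose $h\in L_\tau(x)$ such that, for each of their vectors $v$, we have $\langle v,h\rangle=1$ if $\langle v,x\rangle\ge0$ and $\langle v,h\rangle=-1$ otherwise. For small $\epsilon>0$, the point $x+\epsilon h$ lies in $K_\tau\cap O$ and fires all $p+1$ neurons, a contradiction. □

Given $x\in K_t$ and an index set $J$, define

$$P=P_t(x,J)=\{x'\in K_t:\langle v_{t,i},x'-x\rangle=0\text{ for all }i\in J\},$$

and put $L(x')=L_t(x')\cap\{v_{t,i}:i\in J\}^\perp$ for $x'\in P$. Small moves from $x'$ along $L(x')$ stay in $P$. The set $P$ is invariant under $\ker A$. If $x$ fires the neurons $J$ of layer $t$, then so does every point of $P$. Finally, write

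$$Q(a,g)=\{x:\|x\|_\infty\le a,\ \|x\|_1\le g\}.$$

**Lemma 2.** *Suppose that $\operatorname{codim}L\le r$ throughout $P\cap Q(a,g)$, and let $x'\in P\cap Q(a,g)$. Then some $x_0\in P\cap Q(a,g)$ has $\operatorname{supp}(x_0)\subseteq\operatorname{supp}(x')$ and $\|x_0\|_0\le g/a+r+1$.*

*Proof.* Let $x_0$ be an extreme point of the set of points of $P\cap Q(a,g)$ supported in $\operatorname{supp}(x')$. Suppose that more than $r+1$ of its coordinates have modulus in $(0,a)$. Then some nonzero $h\in L(x_0)$ is supported on them and orthogonal to $\operatorname{sign}(x_0)$. Both points $x_0\pm\epsilon h$ lie in the set for small $\epsilon$, contradicting extremality. At most $g/a$ coordinates have modulus $a$. □

### 6.1 Proof of Proposition 1

*Proof.* We use induction on $t$; the case $t=0$ is immediate. Let $z=(I-A^TA)(x^{(t)}-x_s)$, so that $x^{(t+1)}=s_{b^{(t)}}(x_s+z)$. The vector $x^{(t)}-x_s$ is $(s+k)$-sparse. Hence every $J$ of size $k+1$ satisfies

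$$\|z_J\|_2\le\xi B\sqrt s\,\theta_+^t=b^{(t)}\sqrt{k+1}.$$

At most $k$ entries of $z$ therefore exceed $b^{(t)}$ in modulus, and $x^{(t+1)}$ has at most $k$ false positives.

The new error is at most $|z_i|+b^{(t)}$ on the true support and at most $|z_i|$ at a false positive. The union $T$ of the supports of $x_s$, $x^{(t)}$ and $x^{(t+1)}$ has at most $s+2k$ elements. Thus

$$\|x^{(t+1)}-x_s\|_2\le\|z_T\|_2+b^{(t)}\sqrt s\le\delta_{s+2k}B\sqrt s\,\theta_+^t+b^{(t)}\sqrt s=B\sqrt s\,\theta_+^{t+1}.\qquad\square$$

### 6.2 Proof of Theorem 1

**Lemma 3.** *Let $H$ be a subspace whose orthogonal projector has all diagonal entries at least $1/3$. Let $\|x\|_\infty\le a$ and $|J|\ge60p$. Then there is $h\in H$ with $\|h\|_\infty\le7a$ and $\|h\|_2\le7a\sqrt p$ such that $x+h$ vanishes on at least $p$ indices of $J$.*

*Proof.* Assume $a=1$. Start with $h=0$ and $F=\emptyset$, and perform $2p$ steps. Each step leaves $h_F$ unchanged, adds one index to $F$, and increases $\|h\|_2^2$ by at most $24$.

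Before a step we have $\|h\|_2^2\le48p$, so $J'=\{i\in J:|h_i|\le1\}$ has at least $12p$ elements. Let $\Pi$ be the orthogonal projector onto $\{w\in H:w_F=0,\ w\perp h\}$. This subspace has codimension at most $2p$ in $H$, so

$$\sum_{i\in J'}\Pi_{ii}\ge|J'|/3-2p\ge|J'|/6.$$

Choose $i\in J'$ with $\Pi_{ii}\ge1/6$, and set $w=-(x_i+h_i)\Pi e_i/\Pi_{ii}$. Then $i\notin F$, $w\perp h$ and $\|w\|_2^2\le24$.

Replace $h$ by $h+\tau w$, with the largest $\tau\in[0,1]$ that keeps $\|h\|_\infty\le7$. If $\tau=1$, then $x_i+h_i=0$ and we add $i$ to $F$. Otherwise we add a coordinate $j$ that blocks the move. It satisfies $|h_j|=7$, and it is new because $w_j\ne0$.

At the end $\|h\|_2^2\le48p$, so fewer than $p$ steps are of the second kind. □

*Proof of Theorem 1.* We use Lemma 1 of Cohen et al. (2015). For a matrix $M$ with $m$ rows and any $\alpha>0$, it gives a diagonal matrix $D$ with entries in $[0,1]$, at most $m/\alpha$ of them different from $1$, such that the projector onto the row space of $MD$ has diagonal entries at most $\alpha$.

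Apply it to the matrix $M$ of the first $2m$ columns of $A$, with $\alpha=2/3$. Then $H=\ker(MD)$ satisfies the hypothesis of Lemma 3, and at least $m/2$ diagonal entries of $D$ equal $1$.

In this proof we work in $\mathbb R^{2m}$, with $MD$ in place of $A$ and the convention $x_i=0$ for $i>2m$. Property (F) still holds, since $x\mapsto Dx$ enlarges neither the support nor the entries. Put

$$p=k+1,\qquad r=61pd,\qquad\theta=(8+20\sqrt{mp}/s)^{-1}.$$

Then $r+1\le s/4$. For $t\ge-1$, let $O_t$ be the interior of $Q(B\theta^{t+1},B\theta^{t+1}s/2)$. These sets decrease with $t$.

We claim that, for $t<d$, no point of $K_t\cap O_t$ fires $61p$ neurons of layer $t$. Assume this for the earlier layers. By Lemma 1, $\operatorname{codim}L_t\le61pt$ on $K_t\cap O_{t-1}$.

Suppose that $x\in K_t\cap O_t$ violates the claim, and choose $a<B\theta^{t+1}$ with $x\in Q(a,as/2)$. There is $h\in H$, obeying the bounds of Lemma 3, such that $x+h$ vanishes on a set $J$ of $p$ firing indices. Indeed, we take $h=0$ if $p$ firing indices exceed $2m$, and apply the lemma otherwise. Since $\|h\|_1\le7a\sqrt{2mp}\le10a\sqrt{mp}$, we have

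$$x+h\in P_t(x,J)\cap Q\big(a/\theta,\ as/(2\theta)\big)\subseteq O_{t-1}.$$

Lemma 2 gives a point of this intersection that vanishes on $J$ and has at most $s/2+r+1\le s$ nonzero entries. This contradicts (F) and proves the claim.

Now choose a set $T$ of $\lfloor s/2\rfloor$ indices with $D_{jj}=1$, and let $a<B\theta^d$. The polytope $K_d\cap[-a,a]^T$ lies in $O_{d-1}$, so $\operatorname{codim}L_d\le r$ on it. An extreme point therefore has at least $|T|-r\ge s/4$ entries of modulus $a$. It is fixed by $D$, belongs to $\mathcal X(B,s)$, and has error at least $a\sqrt s/2$. Let $a\uparrow B\theta^d$. □

### 6.3 Proof of Theorem 2

Eq. (4) implies $3Z<s$. In particular, $d\le r<s\le n$, $n\ge3$ and $G\ge Z\ge6r$.

Let $\mathcal W$ be the union of all subspaces spanned by at most $r$ neuron vectors. Let $\operatorname{clip}(v)$ truncate each entry of $v$ to $[-1,1]$, and define

$$N(x)=\sup_{v\in\mathcal W}\langle\operatorname{clip}(v),x\rangle.$$

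This is a seminorm with $N(x)\le\|x\|_1$. It bounds the $\ell_1$ mass needed to imitate $x$ on any $r$ neurons.

**Lemma 4.** *Let $\|x\|_\infty\le a$ and $N(x)\le g$. For every subspace $V$ spanned by at most $r$ neuron vectors, there is $x'\in Q(a,g)$ with $x'-x\perp V$.*

*Proof.* For $v\in V$ and $\vartheta>0$, we have $v=s_\vartheta(v)+\vartheta\operatorname{clip}(v/\vartheta)$. Consequently,

$$\langle v,x\rangle\le\inf_{\vartheta>0}\big(a\|s_\vartheta(v)\|_1+g\vartheta\big)=\max_{x'\in Q(a,g)}\langle v,x'\rangle,$$

where the equality is linear programming duality. By separation, the projection of $x$ onto $V$ lies in the projection of $Q(a,g)$. □

The next lemma rounds a vector while changing $N$ very little. It needs a bound on the number of constraints only at points where $N$ is small.

**Lemma 5.** *Let $\mathcal B=\prod_j[l_j,u_j]$, where $-1\le l_j\le0\le u_j\le1$ and $\sum_j|l_j|u_j\le s$. Let $C\subseteq\mathbb R^n$ be closed and contain $0$. Suppose that every $\Delta\in C\cap\mathcal B$ with $N(\Delta)\le Z$ admits a subspace of codimension at most $r'$ along which small moves from $\Delta$ stay in $C$. Then some $\Delta\in C\cap\mathcal B$ has $N(\Delta)\le Z$ and at most $2r'$ coordinates with $l_j<\Delta_j<u_j$.*

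*Proof.* Round the entries of $\operatorname{clip}(v)$ down to multiples of $1/n$, and let $\mathcal V\subseteq[-1,1]^n$ be the set of results for $v\in\mathcal W$. The result is determined by the $2n^2$ inequalities $v_j\ge i/n$ with $1\le j\le n$ and $-n<i\le n$. In dimension at most $r$, these half-spaces produce at most $(2n^2+1)^r$ membership patterns. Hence

$$|\mathcal V|\le(nd)^r(2n^2+1)^r\le n^{5r},\qquad N(\Delta)\le1+\max_{w\in\mathcal V}\langle w,\Delta\rangle\quad(\Delta\in\mathcal B).$$

Put $\lambda=\sqrt{5r\log n/s}$, and let $\Delta$ minimize

$$\Phi(\Delta)=\log\sum_{w\in\mathcal V}e^{\lambda\langle w,\Delta\rangle}+\lambda^2\sum_j(u_j-\Delta_j)(\Delta_j-l_j)$$

over the compact set $C\cap\mathcal B$. The second term is nonnegative, and $\Phi(0)\le5r\log n+\lambda^2s$. It follows that $N(\Delta)\le1+2\sqrt{5rs\log n}\le Z$. The hypothesis therefore supplies a subspace $S$ of codimension at most $r'$ at this point.

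Let $F=\{j:l_j<\Delta_j<u_j\}$. On $\mathbb R^F$, the Hessian of $\Phi$ is $\lambda^2(\Sigma-2I)$, where $\Sigma$ is the covariance of $w_F$ under weights proportional to $e^{\lambda\langle w,\Delta\rangle}$. Since $\operatorname{tr}\Sigma\le|F|$, the Hessian is negative definite on a subspace of dimension at least $|F|/2$.

If $|F|>2r'$, that subspace contains a nonzero $h\in S$. Small moves along both $h$ and $-h$ are feasible, and one of them decreases $\Phi$. This contradicts minimality. □

*Proof of Theorem 2.* Put $\beta_j=B\theta^j$. For $-1\le t<d$, define

$$\gamma_t=2Z\sum_{j=t+1}^d\beta_j,\qquad O_t=\{x:\|x\|_\infty<\beta_{t+1},\ N(x)<\gamma_t\}.$$

The sets $O_t$ are open and decrease with $t$. For $t\ge0$, we have $\gamma_t\le2G\beta_{t+1}$ and $\gamma_{t-1}=\gamma_t+2Z\beta_t$.

We claim that, for $0\le t<d$, no point of $K_t\cap O_t$ fires $k+1$ neurons of layer $t$. Assume this for the earlier layers, and suppose that $x\in K_t\cap O_t$ fires a set $J$ of size $k+1$. Let $P=P_t(x,J)$. Lemma 1 gives

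$$\operatorname{codim}L(x')\le kt+k+1\le r\qquad\text{for all }x'\in P\cap O_{t-1}.\tag{6}$$

Multiply $(\beta_{t+1},\gamma_t)$ by a common factor below $1$ to obtain $(a,g)$. If the factor is close enough to $1$, then $x$ lies in the convex set

$$\bar O=\{x':\|x'\|_\infty\le a,\ N(x')\le g\}.$$

We have $Q(a,g)\subseteq\bar O\subseteq O_t$ and $g/a\le2G$.

**Step 1: a very sparse point of $P$.** Choose $x'\in P\cap\bar O$ minimizing $\dim L(x')$. By Eq. (6), $L(x')^\perp$ is spanned by at most $r$ neuron vectors. Lemma 4 gives $x''\in Q(a,g)$ with $x''-x'\in L(x')$.

Suppose that $x''\notin P$, and consider the last point in $P$ of the segment from $x'$ to $x''$. It lies in $\bar O$. Every neuron below layer $t$ that is tight at $x'$ is still tight there. So is another such neuron, whose functional is not constant on the segment. This contradicts the minimality of $\dim L(x')$.

Hence $x''\in P$, and Lemma 2 yields

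$$x_0\in P\cap Q(a,g),\qquad\|x_0\|_0\le2G+r+1.$$

**Step 2: imitating the firing coordinates.** Put $a'=a/\theta$, so that $a\le a'<\beta_t$. The set $\operatorname{supp}(x_0)\cup J$ has at most $3G$ elements. Reserve a set $T_0$ of $s$ further indices, to be used in Section 6.5. Let $F=\operatorname{supp}(x_0)\cup J\cup T_0$. By Eq. (4), $|F|\le2s-\sigma$.

For each unit vector $u$, at least $\sigma$ columns outside $F$ therefore satisfy $|\langle A_{:,j},u\rangle|\ge\kappa$. By separation, the compact convex set

$$\{Aq:q\in Q(a',\sigma a'),\ q_F=0\}$$

contains the centered Euclidean ball of radius $\kappa\sigma a'=\nu a\sqrt{k+1}$.

Let $x_J$ agree with $x_0$ on $J$ and vanish elsewhere. The vector $Ax_J$ lies in this ball. Thus $Aq=Ax_J$ for some $q\in Q(a',\sigma a')$ with $q_F=0$.

**Step 3: making the imitation sparse.** For $j\in\operatorname{supp}(q)$, let $[l_j,u_j]$ consist of the values $\Delta_j$ for which $q_j+a'\Delta_j$ lies between $0$ and $a'\operatorname{sign}(q_j)$. Set $l_j=u_j=0$ elsewhere. Then $\sum_j|l_j|u_j\le\|q\|_1/a'\le s$. Define

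$$C=\{\Delta:x_0+a'\Delta\in P,\ \langle\operatorname{sign}(q),\Delta\rangle=0\}.$$

Let $\Delta$ be in the box with $N(\Delta)\le Z$. Since $x_0$ and $\Delta$ have disjoint supports,

$$\|x_0+a'\Delta\|_\infty\le a'<\beta_t,\qquad N(x_0+a'\Delta)\le g+Za'<\gamma_{t-1}.$$

So $x_0+a'\Delta\in O_{t-1}$. By Eq. (6), Lemma 5 applies with $r'=r+1$.

For the resulting $\Delta$, put $z=q+a'\Delta$. Then $\|z\|_1=\|q\|_1\le\sigma a'$, and all but at most $2r+2$ nonzero entries of $z$ have modulus $a'$. Set

$$x^*=x_0-x_J+z.$$

We have $Ax^*=A(x_0+a'\Delta)$, so $x^*\in P$. Moreover, $x^*$ vanishes on $J$, $\|x^*\|_\infty\le B$, and

$$\|x^*\|_0\le\sigma+2G+3r+3\le\sigma+3G\le s.\tag{7}$$

This contradicts (F) and proves the claim.

**Step 4: a code that the network misses.** By the claim and Lemma 1, $\operatorname{codim}L_d\le r$ on $K_d\cap O_{d-1}$. Let $0<a<\beta_d$ and $|T|=s$. Apply Lemma 5 to the box $[-1,1]^T$ and the set $C=\{\Delta:a\Delta\in K_d\}$. Its hypothesis holds with $r'=r$, because $N(\Delta)\le Z$ implies $a\Delta\in O_{d-1}$.

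We obtain a point of $\mathcal X(B,s)\cap K_d$ with at least $s-2r$ entries of modulus $a$. Its error is at least $a\sqrt{s-2r}$. Let $a\uparrow B\theta^d$. □

### 6.4 Proof of Theorem 3

We use two standard facts.

First, let $M$ be a $p\times q$ standard Gaussian matrix with $p\ge q$. Each of the events $\sigma_{\max}(M)>\sqrt p+\sqrt q+\tau$ and $\sigma_{\min}(M)<\sqrt p-\sqrt q-\tau$ has probability at most $e^{-\tau^2/2}$ (Davidson & Szarek, 2001). For any sequence $p$ with $p\log(en/p)=o(m)$, a union bound gives

$$\delta_p=O\Big(\sqrt{p\log(en/p)/m}\Big)\tag{8}$$

with probability tending to one.

Second, let $\mathbb P_n$ be the empirical measure of $n$ independent samples from a distribution $\mathbb P$ on $\mathbb R^m$, with $n\ge m$. The relative Vapnik–Chervonenkis inequality (Anthony & Shawe-Taylor, 1993) states that all half-spaces $H$ satisfy $\mathbb P_n(H)\ge\mathbb P(H)-\eta\sqrt{\mathbb P(H)}$, except with probability at most

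$$4\Big(\frac{2en}{m+1}\Big)^{m+1}e^{-n\eta^2/4}.$$

*Proof of the lower bound.* Eq. (8) with $p=k+1$ gives $\nu\le1+o(1)$.

Fix $\epsilon\in(0,1)$. For unit vectors $u$, the half-spaces $\{w:\langle w,u\rangle\ge(1-\epsilon)\sqrt{2\log(n/m)}\}$ have a common standard Gaussian measure $\pi$. For large $n/m$, we have $\pi\ge(m/n)^{1-\epsilon}$.

Apply the second fact to the points $\sqrt mA_{:,j}$ with $\eta=\sqrt\pi/2$. Each of these half-spaces contains at least $n\pi/2\ge2s$ points, except with probability

$$\exp\big(O(m\log(n/m))-m(n/m)^\epsilon/16\big)\to0.$$

Since $\epsilon$ is arbitrary, with probability tending to one,

$$\kappa\ge(1-o(1))\sqrt{2\log(n/m)/m},\qquad\frac{s\kappa}{\nu\sqrt{k+1}}\ge(1-o(1))\rho_-.\tag{9}$$

Assumption 2 gives $\zeta:=\sqrt{Z/s}\to0$. Choose

$$\theta=\min\Big\{1-\zeta,\ (1-3\zeta)\frac{s\kappa}{\nu\sqrt{k+1}}\Big\}.$$

Then $G\le Z/\zeta=\zeta s$, so Eq. (4) holds. Theorem 2 gives

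$$R_d(A,k)\ge\theta(1-2r/s)^{1/(2d)}\ge(1-o(1))\min\{1,\rho_-\}.\qquad\square$$

*Proof of the upper bound.* The zero network handles $\rho>1$, so assume $\rho\le1$. Then $s\log(n/s)/m\le(k+1)/(2s)\to0$. Eq. (8) gives

$$\delta_{s+2k}=O\big(\rho\sqrt{(k+1)/s}\big)=o(\rho),\qquad\delta_{k+1}=o\big(\sqrt{s/m}\big).$$

Splitting a column set into its parts inside and outside $J$ shows that

$$\xi\le\delta_{k+1}+\max\|A_J^TA_T\|,$$

where the maximum is over disjoint $J,T$ with $|J|=k+1$ and $|T|=s+k$.

Given $A_J$, let $V_J$ be an orthonormal basis of its column space. Then $\|A_J^TA_T\|\le\nu\|V_J^TA_T\|$, and $\sqrt m\,V_J^TA_T$ is standard Gaussian. The logarithm of the number of pairs $(J,T)$ is at most

$$\Lambda=(k+1)\log n+(s+k)\log(en/s)=(1+o(1))\,s\log(n/s).$$

Apply the first fact with $\tau=\sqrt{2\Lambda+2s}$ and take a union bound. Since $\sqrt{k+1}+\sqrt{s+k}=o(\tau)$, with probability tending to one,

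$$\xi\le(1+o(1))\sqrt{2s\log(n/s)/m}.$$

Therefore $\theta_+\le(1+o(1))\rho$, and Proposition 1 applies. □

Eq. (5) follows because $\log(n/m)=\log(n/s)-\log(m/s)$.

### 6.5 Proof of Theorem 4

*Proof.* Take $\theta=1$, so that $G=dZ=o(s)$. By Eq. (9), $\sigma\le(1+o(1))s/\rho_-$. For every sufficiently small fixed $\epsilon>0$, with probability tending to one,

$$\sigma+3G\le(1-2\epsilon)^2s.\tag{10}$$

Theorem 2 now proves the first assertion.

For the second, Eq. (8) gives $\|Ax\|_2=(1+o(1))\|x\|_2$ uniformly over $s$-sparse $x$. Put $Y=(1-\epsilon)B\sqrt s$. Define the neurons and the sets $K_t$ using the parameters that the network selects when $\|y\|_2=Y$. Property (F) then holds for codes with $\|Ax\|_2=Y$.

Repeat Steps 1–3 of Section 6.3, choosing $a=a'\ge(1-\epsilon/2)B$. Property (F) is used only in the last line of Step 3. It suffices to adjust $x^*$ so that its observation has norm $Y$.

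By Eqs. (7) and (10), $\|Ax^*\|_2<Y$. All but at most $3G$ nonzero entries of $x^*$ have modulus $a$. Choose $T\subseteq T_0$ with $|T|=s-\|x^*\|_0$. Apply Lemma 5 to $[-1,1]^T$ and

$$C=\{\Delta':x_0+a\Delta+a\Delta'\in P\}.$$

If $N(\Delta')\le Z$, then $x_0+a\Delta+a\Delta'$ has supremum norm at most $a$ and seminorm at most $g+2Za<\gamma_{t-1}$. By Eq. (6), the hypothesis of the lemma holds with $r'=r$.

The resulting point $x^*+a\Delta'$ lies in $P$ and has at least $s-3G-2r$ entries of modulus $a$. Hence $\|A(x^*+a\Delta')\|_2>Y$. The segment from $x^*$ to $x^*+a\Delta'$ lies in $P\cap\mathcal X(B,s)$ and vanishes on $J$. By continuity, it contains a point whose observation has norm $Y$. This contradicts (F), so the claim of Section 6.3 holds.

Step 4 now supplies a point of $\mathcal X(B,s)\cap K_d$ whose observation has norm greater than $Y$. Scale it down until that norm equals $Y$. The network returns zero on this code, so its error is at least $(1-\epsilon-o(1))B\sqrt s$. Since $\epsilon$ is arbitrary, the theorem follows. □

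### 6.6 Proof of Proposition 2

*Proof.* Almost surely, $A$ is injective on $s$-sparse vectors, and every $s\times s$ submatrix of its first $s$ rows is invertible. While the estimate is zero, let successive layers read $y_1,\dots,y_s$ in groups of at most $k$, with zero thresholds. Give all other neurons zero weights.

Every nonzero $x_s$ activates a neuron within $\lceil s/k\rceil$ layers, and the first nonzero estimate has at most $k$ nonzero entries. Definition 1 allows all later layers to return the unique $s$-sparse solution of Eq. (1). For $x_s=0$, every estimate is zero. □
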